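# Symmetric deep equilibrium networks have a sharp stability threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Gaussian (GOE) weights are a stable way to initialize deep equilibrium networks (DEQs), but the usual wide network theory predicts neither their statistics nor the scale at which they stop converging. We solve the GOE DEQ with Gaussian input injection for a class of sigmoids that includes tanh, erf and hard-tanh. There is an explicit critical weight variance, which can lie far outside the contraction regime. Below it, the finite network has exactly one fixed point, and damped iteration finds it from every starting point at a rate independent of the width. We compute its non-Gaussian law, its kernel and the spectral radius of its Jacobian. Above the critical variance there are approximate fixed points at macroscopic distance from each other, so this form of convergence fails.

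## 1. Introduction

A DEQ layer (Bai et al., 2019) outputs the solution of a fixed point equation. The basic example is

$$h=W\phi(h)+x, \tag{1}$$

where $W$ is an $N\times N$ weight matrix, $\phi$ acts elementwise and $x$ is the injected input. An initialization should make this solution unique, easy to find and stable.

Agarwala and Schoenholz (2022) observed that the behavior of a DEQ depends on the matrix family of $W$ as well as on its scale. The theory of networks with untied weights matched their simulations for i.i.d. and orthogonal matrices. It failed for the Gaussian orthogonal ensemble (GOE), where the preactivations were larger than predicted and convergence persisted beyond the predicted threshold. The GOE was also the most stable family in their transformer experiments. They gave no replacement theory for the non-linear GOE case.

Rigorous wide network limits for DEQs use i.i.d. weights small enough for the layer to be a contraction (Gao et al., 2023; Ling et al., 2024). For GOE weights of variance $V/N$, contraction and monotonicity arguments (Winston and Kolter, 2020) both stop at $V=1/4$.

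Beyond that scale, the solutions of Equation 1 are the critical points of a non-convex soft-spin glass. Physicists have studied such models with the replica method (Kühn and Horstmann, 1997; Bouchbinder et al., 2021), and our threshold is the zero-temperature form of the condition of de Almeida and Thouless (1978). For Ising spins, Lopatto (2026) proved that this condition gives the replica-symmetric free energy. A free energy does not exclude other local optima or saddle points, however, and a solver can stall at either.

Excluding them is called topological trivialization. It has been established for rotation-invariant landscapes (Fyodorov and Le Doussal, 2014; Belius et al., 2022; Huang and Sellke, 2023), but an elementwise activation breaks that symmetry. For networks without input, Touboul (2027) computed the growth rate of the expected number of fixed points for i.i.d. weights. Takeuchi et al. (2026) treated partially symmetric weights non-rigorously, following Bray and Moore (1980). To our knowledge, no sharp threshold has been proved for Equation 1 with symmetric weights, a sigmoid and non-zero input.

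We identify a critical variance $V_c$. For $V<V_c$ we prove the following:

- The fixed point is unique, and every vector with a small residual is close to it.
- Damped iteration converges from every starting point at a width-independent rate.
- The network behaves like an untied network with a different, input-dependent activation.
- The spectral radius of the Jacobian converges to an explicit number below 1.

For $V>V_c$ we prove that the first two statements fail in their width-independent form. The main new ingredient is a set of Gaussian inequalities for concave functions (Appendix A). They determine the sign of the Kac–Rice exponent over all possible empirical laws of a fixed point, all the way up to $V_c$.

Three limits of scope should be kept in mind. We inject the input before the non-linearity, as Gao et al. (2023) do, whereas Agarwala and Schoenholz inject it afterwards, which replaces $x$ by $Wx$. For undamped iteration we prove convergence only from a ball of width-independent radius. Above $V_c$ the distant fixed points that we find are approximate.

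## 2. Theory of symmetric DEQs

### 2.1 Model and effective activation

Let $W$ be symmetric with independent centered Gaussian entries, of variance $V/N$ off the diagonal and $2V/N$ on it. Let $x\sim\mathcal N(0,\sigma^2I)$ be independent of $W$, with $\sigma>0$. This is the law of a fixed input multiplied by a Gaussian injection matrix.

We assume that $\phi$ is Lipschitz, odd, bounded, nondecreasing and concave on $[0,\infty)$, with $1-C|h|\le\phi'(h)\le1$. At kinks we choose $\phi'$ to be even and nonincreasing in $|h|$.

We write $\langle a,b\rangle=a\cdot b/N$ and $\|a\|^2=\langle a,a\rangle$, and $|a|$ for the Euclidean norm. The residual is

$$F(h)=h-W\phi(h)-x .$$

The empirical law of the coordinates of $h$ is $\mu_h$, and $\mathcal W_2$ is the Wasserstein distance. The variable $g$ is standard Gaussian, and $\gamma_s$ is the density of $\mathcal N(0,s)$. Constants $C$ never depend on $N$.

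With symmetric weights, the output of a neuron returns to it through its neighbors. This is the reaction term of Thouless et al. (1977), and it suggests the following definition. For $a<1$, the *effective activation* $\psi_a$ is given by

$$\psi_a(h-a\phi(h))=\phi(h).$$

It is again odd, nondecreasing and concave on $[0,\infty)$, with $\psi_a'=\phi'/(1-a\phi')$. For $u\sim\mathcal N(0,s)$, define the smooth functions of $(s,a)$

$$A=\mathbb E\psi_a'(u),\qquad B=\mathbb E\psi_a(u)^2,\qquad \Lambda=\mathbb E\psi_a'(u)^2,\qquad P=s\Lambda-B .$$

The self-consistent equations, for $s>0$ and $0\le c<1$, are

$$s=\sigma^2+VB(s,c),\qquad c=VA(s,c). \tag{2}$$

The stability parameter of a solution is $\lambda=V\Lambda(s,c)$. It satisfies

$$s(\lambda-1)=VP(s,c)-\sigma^2. \tag{3}$$

**Lemma 2.1.** *$A$ and $\Lambda$ decrease in $s$. $\Lambda$ is nondecreasing in $a$. $P$ is positive and nondecreasing in both $s$ and $a$.*

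*Proof.* The first claim holds because $\psi_a'$ decreases in $|u|$. The second follows from $\Lambda=\int\phi'^2(1-a\phi')^{-1}\gamma_s(h-a\phi)\,dh$. For the third, put

$$\Delta_f(v)=v\int_0^vf'^2-f(v)^2=\frac12\iint_{[0,v]^2}\big(f'(u)-f'(\tilde u)\big)^2du\,d\tilde u .$$

Gaussian integration by parts gives $P=\mathbb E\Delta_{\psi_a}(\sqrt s|g|)$, which is positive and increasing in $s$. In the variable $h$, the integrand becomes $(\phi'(h)-\phi'(\tilde h))^2/[(1-a\phi'(h))(1-a\phi'(\tilde h))]$. Both this integrand and the domain of integration grow with $a$. ∎

**Lemma 2.2.** *There is $V_c=V_c(\phi,\sigma)\in(0,\infty)$ with the following properties. For $V<V_c$, Equation 2 has exactly one solution with $\lambda\le1$, and it has $\lambda<1$. For $V>V_c$ it has no solution with $\lambda\le 1$.*

*Proof.* Subscripts denote partial derivatives. From $\partial_a\psi_a=\psi_a\psi_a'$ and $A=\mathbb E[u\psi_a]/s$ we get $A_a=B_s$ and $B_a\ge0$. Consider a solution with $V>0$ and $\lambda\le1$. Since $P_s\ge0$,

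$$e:=1-VB_s\ge V(\Lambda-B_s)\ge-Vs\Lambda_s>0 .$$

Chebyshev's association inequality, under the law proportional to $\psi_c'\gamma_s$, gives $\Lambda_s/\Lambda\le A_s/A$. Together with $s\Lambda\ge B$, this yields $eA+VBA_s\ge0$.

The Jacobian determinant of Equation 2 is $e^2-V^2A_sB_a>0$. The solution therefore lies on a smooth branch, with

$$\frac{ds}{dV}=\frac{eB+VAB_a}{e^2-V^2A_sB_a}>0,\qquad \frac{dc}{dV}=\frac{eA+VBA_s}{e^2-V^2A_sB_a}\ge0 .$$

So $VP$ has positive derivative along the branch wherever $\lambda\le1$. By Equation 3, decreasing $V$ makes and keeps $\lambda<1$, while $(s,c)$ stays in a compact set. The branch thus continues to $(\sigma^2,0)$ at $V=0$. By the implicit function theorem there is exactly one branch through that point.

Let $V_c$ be the supremum of the $V$ that admit a solution with $\lambda\le1$. It is finite because $1>c\ge V\,\mathbb E[g\phi(\sigma g)]/\sqrt{\sigma^2+V\sup\phi^2}$. ∎

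For $V<V_c$ we call this solution $(s_*,c)$. Let $\mu$ be the law of $u+c\psi_c(u)$ with $u\sim\mathcal N(0,s_*)$. With $d=\phi'(h)$ and $h\sim\mu$, define

$$\rho^2=\inf_{0<\theta<1}\frac V\theta\,\mathbb E\frac d{1-\theta d}. \tag{4}$$

At $\theta=c$ the expression equals 1 and has derivative $(\lambda-1)/c<0$. Hence $\rho<1$.

### 2.2 The stability threshold

The damped iteration with step $\alpha$ is $h_{t+1}=h_t-\alpha F(h_t)$. Plain forward iteration is the case $\alpha=1$.

**Theorem 2.3.**

**(a)** *Let $0<V<V_c$ and $0<\alpha<1/(1+\sqrt V)$. There is a constant $C$ such that the following hold with probability at least $1-Ce^{-N/C}$.*

1. *Equation 1 has exactly one solution $h^*$, and $\|h-h^*\|\le C\|F(h)\|$ for all $h\in\mathbb R^N$.*
2. *For every $h_0\in\mathbb R^N$ and every $t$, damped iteration satisfies $\|h_t-h^*\|\le Ce^{-t/C}\|h_0-h^*\|$. Plain iteration satisfies the same bound whenever $\|h_0-h^*\|\le1/C$.*

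*Moreover, in probability, $\mathcal W_2(\mu_{h^*},\mu)\to0$ and the spectral radius of $W\operatorname{diag}\phi'(h^*)$ tends to $\rho$.*

**(b)** *Let $V>V_c$. There are $r>0$ and $\varepsilon_N\to0$ such that, with probability tending to 1, there exist $h,h'$ with*

$$\|F(h)\|\le\varepsilon_N,\qquad\|F(h')\|\le\varepsilon_N,\qquad\|h-h'\|\ge r .$$

The points in (b) move by $o(1)$ in any bounded number of steps. So both the error bound and the global convergence rate in (a) fail above $V_c$. We prove (a) in Section 3 and (b) in Appendix D.

### 2.3 The hard-tanh case

For hard-tanh, $\psi_c(u)=\phi(u/(1-c))$. With $p=\mathbb P(|u|<1-c)$ we get

$$c(1-c)=Vp,\qquad\lambda=\frac c{1-c},\qquad\rho=2\sqrt{Vp}.$$

The transition occurs at $c=1/2$, where $\rho$ reaches 1. The critical curve, parameterized by $s$, is

$$V_c=\frac1{4\,\mathbb P(4sg^2<1)},\qquad\sigma^2=s-V_c\,\mathbb E\min(4sg^2,1).$$

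Agarwala and Schoenholz obtained the form $2\sqrt{Vp}$ from free probability, with $p$ computed for Gaussian preactivations. The theorem shows that the form is right and the Gaussian law is wrong. Since $|\psi_c|\ge|\phi|$, the true preactivations are larger and more often saturated than the untied theory predicts, and the transition comes later. Both discrepancies have the direction that they reported. As $\sigma\to\infty$ we have $V_c\sim\sqrt{2\pi}\,\sigma/4$, which is twice the untied prediction.

### 2.4 The infinite-width kernel

**Corollary 2.4.** *Let $x^1,\dots,x^k$ be inputs whose rows are i.i.d. $\mathcal N(0,\Sigma)$, with $V<V_c(\phi,\sqrt{\Sigma_{jj}})$ for all $j$. Let $(s_j,c_j)$ be the corresponding solutions of Equation 2. The empirical law of the rows of the $k$ fixed points converges in probability to the law of $(u_j+c_j\psi_{c_j}(u_j))_{j\le k}$. Here $u\sim\mathcal N(0,S)$, and $S$ is determined by $S_{jj}=s_j$ and*

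$$S_{jl}=\Sigma_{jl}+V\,\mathbb E[\psi_{c_j}(u_j)\psi_{c_l}(u_l)]. \tag{5}$$

*Proof.* With the variances fixed, the right side of Equation 5 is Lipschitz in $S_{jl}$ with constant $\sqrt{\lambda_j\lambda_l}<1$. So $S$ exists and is unique. Following Bolthausen (2014), start from independent rows $u^0\sim\mathcal N(0,S)$ and iterate

$$u_j^{t+1}=W\psi_{c_j}(u_j^t)-c_j\psi_{c_j}(u_j^{t-1})+x^j,$$

omitting the middle term at $t=0$.

Since $c_j=V\mathbb E\psi'_{c_j}$, state evolution applies (Javanmard and Montanari, 2013; Berthier et al., 2020). It says that the rows of finitely many iterates have a limiting Gaussian empirical law, and that the covariance at times $(t+1,t'+1)$ is obtained from that at $(t,t')$ by the map in Equation 5. Each iterate therefore has covariance $S$, and contraction gives $\lim_t\lim_N\|u_j^{t+1}-u_j^t\|=0$. The vector $u_j^t+c_j\psi_{c_j}(u_j^t)$ then has vanishing residual. By Theorem 2.3 it is close to the fixed point. ∎

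With an independent Gaussian readout, the network thus converges to a Gaussian process with kernel $(S-\Sigma)/V$.

## 3. Convergence below the threshold

Let $\mathcal D_\delta(h)$ be the set of diagonal matrices $0\le D\le I$ such that $D_{ii}>\phi'((|h_i|-\delta)_+)$ for at most $\delta N$ indices. This set contains the secant slopes of $\phi$ between points near $h$. Put

$$n_\delta(h)=\sup_{D\in\mathcal D_\delta(h)}\|D^{1/2}WD^{1/2}\|_{\rm op}.$$

The next result is proved in Appendices A–C.

**Proposition 3.1.** *Let $V<V_c$, $\rho<\rho'<1$ and $\delta_0>0$. There are $\delta,\varepsilon>0$ such that, with probability at least $1-Ce^{-N/C}$, every $h$ with $\|F(h)\|\le\varepsilon$ satisfies $\mathcal W_2(\mu_h,\mu)\le\delta_0$ and $n_\delta(h)\le\rho'$.*

We now deduce Theorem 2.3(a). We may assume that $\|x\|\le2\sigma$ and that $\|W\|_{\rm op}$ exceeds $2\sqrt V$ by at most a small constant.

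### 3.1 Uniqueness

Fix $h$ with $\|F(h)\|\le\varepsilon$, and define the norm

$$\|e\|_h=\sup_{D\in\mathcal D_{\delta/2}(h)}\|D^{1/2}e\|.$$

Choosing $D$ to select the largest coordinates of $e$ gives $\frac12\sqrt\delta\,\|e\|\le\|e\|_h\le\|e\|$.

Suppose $h',h''$ are within $\frac12(\delta/2)^{3/2}$ of $h$. Then $\phi(h')-\phi(h'')=\bar D(h'-h'')$ for some $\bar D\in\mathcal D_{\delta/2}(h)$. For any $D\in\mathcal D_{\delta/2}(h)$, the entrywise maximum of $D$ and $\bar D$ lies in $\mathcal D_\delta(h)$, so $\|D^{1/2}W\bar D^{1/2}\|_{\rm op}\le\rho'$. The DEQ map is therefore a $\rho'$-contraction in $\|\cdot\|_h$ on this ball.

After decreasing $\varepsilon$, Banach's theorem gives an exact fixed point within $C\|F(h)\|$ of $h$. Contraction also shows that every zero of $F$ is isolated and has local degree $+1$. Since $F-\mathrm{Id}$ is bounded, the total degree is 1, so there is exactly one zero $h^*$. When $\|F(h)\|>\varepsilon$, the error bound follows from $\|h-h^*\|\le\|F(h)\|+C$.

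### 3.2 Iteration

Contraction in $\|\cdot\|_{h^*}$ gives the local statement for every $\alpha\le1$. For the global statement we use the energy of an analog network (cf. Marcus and Westervelt, 1989). Let $\Phi$ be the convex conjugate of $h\mapsto\int_0^h\phi$, so that $z=\phi(h)$ if and only if $h\in\partial\Phi(z)$. Set

$$H(z)=\tfrac12z^\top Wz+x\cdot z-\sum_i\Phi(z_i). \tag{6}$$

Let $z_t=\phi(h_t)$ and $e_t=z_{t+1}-z_t$. We have $Wz_t+x-h_{t+1}=(\alpha^{-1}-1)(h_{t+1}-h_t)$. Convexity of $\Phi$ and $0\le\phi'\le1$ then give

$$H(z_{t+1})-H(z_t)\ge\big(\alpha^{-1}-1-\tfrac12\|W\|_{\rm op}\big)|e_t|^2 .$$

The coefficient is positive. If $\|h_0\|\le C$, then $H(z_0)\ge-CN$, and $H\le CN$ everywhere. Hence $\sum_t\|e_t\|^2\le C$. Since $F(h_{t+1})=(1-\alpha)F(h_t)-We_t$, also $\sum_t\|F(h_t)\|^2\le C$.

By the error bound, the iterates enter the region of local convergence within a bounded number of steps. A general starting point reduces to this case because $\|h_t-h^*\|\le(1-\alpha)^t\|h_0-h^*\|+C$.

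### 3.3 Spectral radius

Proposition 3.1 gives convergence of $\mu_{h^*}$ and the upper bound $\rho$. It remains to prove the lower bound.

For deterministic $D$ whose entries have the limiting law of $d$, the empirical spectrum of $D^{1/2}WD^{1/2}$ converges. Its limit has Stieltjes transform $\mathbb E(r-\beta d)^{-1}$, where $\beta=\beta(r)$ solves $\beta=V\mathbb E[d/(r-\beta d)]$ (Shlyakhtenko, 1996). Gaussian concentration of the empirical spectrum has speed $N^2$, while diagonal matrices admit nets of size $e^{CN}$. So the same limit holds for $D=\operatorname{diag}\phi'(h^*)$.

For almost every $d$, the function $(r-\beta d)^{-1}$ is the Stieltjes transform of a probability measure on the limiting support. To the right of that support it is positive, and $\beta$ is positive and decreasing. As $\operatorname{ess\,sup}d=1$, we get $\theta=\beta/r\in(0,1)$ there. The equation for $\beta$ and Equation 4 now give $r\ge\rho$. So the right edge of the support is at least $\rho$, which completes the proof of Theorem 2.3(a). ∎

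## 4. Conclusions

### 4.1 What symmetry changes

At large width, tying symmetric weights changes a DEQ through one number, the reaction coefficient $c$. Replacing $\phi$ by $\psi_c$ in the untied theory gives the correct kernel and the correct stability condition $V\mathbb E\psi_c'^2<1$. Although this condition is local, it also rules out every other fixed point of the finite network.

### 4.2 Consequences for initialization

The admissible weight scale can be computed from two scalar equations. Below it, a small residual certifies an accurate output for any solver, including Broyden and Anderson methods. The linear system of the backward pass also has a condition number bounded independently of the width.

### 4.3 Open questions

We do not know whether plain iteration can have distant period-two orbits below $V_c$, or whether exact fixed points proliferate immediately above it. The critical point itself, injection after the non-linearity and other normal ensembles also remain open.

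## Appendix A. Gaussian inequalities

In this appendix $f$ is non-zero, Lipschitz, odd, bounded, nondecreasing and concave on $[0,\infty)$. Functions inside expectations are evaluated at $g$.

We will use the following *crossing rule*. Suppose $G\le0$ on $[0,u_0]$ and $G\ge0$ afterwards, and $w$ is positive and nonincreasing. Then $\int_0^\infty wG\le w(u_0)\int_0^\infty G$.

### A.1 A transport bound

For $u,v>0$ put $K(u,v)=u^2-v^2-2v^2\log(u/v)$. Writing $\varrho=u^2/v^2$, elementary bounds on the logarithm give

$$K\ge v^2\frac{(\varrho-1)^2}{2\varrho}\quad(\varrho\ge1),\qquad K\ge v^2\frac{(1-\varrho)^2}{1+\varrho}\quad(\varrho\le1). \tag{7}$$

For $u\ge v$, concavity gives $f(v)\ge vf(u)/u$, and therefore

$$uf(u)-vf(v)\le f(u)(u-v^2/u)\le f(u)\sqrt{2K(u,v)}. \tag{8}$$

The next lemma adapts the transport argument of Talagrand (1996) so that it is exact for dilations.

**Lemma A.1.** *If $X$ is continuous on $[0,\infty)$ and $|X(u)|\le C(1+u)$, then*

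$$\log\mathbb Ee^{X(|g|)}\le\mathbb E\sup_{u>0}\big[X(u)-\tfrac12K(u,|g|)\big].$$

*Proof.* Let $T$ be the increasing map from the law of $v=|g|$ to its tilt by $e^X$. Change of variables gives

$$\log\mathbb Ee^X=X(T)-\tfrac12(T^2-v^2)+\log T'.$$

The function $m=\log(T/v)$ is bounded, and $\log T'=m+\log(1+vm')\le m+vm'$. Integration by parts gives $\mathbb E[m+vm']=\mathbb E[v^2m]$. Taking expectations in the first identity proves the claim. ∎

### A.2 Two exponential moment bounds

**Lemma A.2.**

$$\text{(i)}\quad\mathbb E\Big[\sqrt{1+f'^2}\,e^{-f^2/2}\Big]\le e^{\mathbb E[f'^2-f^2]/2},\qquad\qquad\text{(ii)}\quad\mathbb Ee^{gf-f^2}\le e^{\mathbb Ef'}.$$

*Proof.* (i) Parameterize the graph of $f$ by its arc length $\ell=\int_0^u\sqrt{1+f'^2}$. The left side is $\mathbb Ee^{X(|g|)}$, where $2X(\ell)=\ell^2-u^2-f(u)^2$. Cauchy–Schwarz gives $\ell^2\le u^2+u\int_0^uf'^2$.

If $u\le v$, then $2X\le\Delta_f(u)\le\Delta_f(v)$. If $u>v$, then

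$$2X-K(\ell,v)=-K(u,v)+v^2\log\frac{\ell^2}{u^2}-f(u)^2\le\frac{v^2}u\int_0^uf'^2-f(v)^2\le\Delta_f(v),$$

because $f'$ is nonincreasing. Apply Lemma A.1 and $\mathbb E\Delta_f(|g|)=\mathbb E[f'^2-f^2]$.

(ii) We have $uf(u)-f(u)^2-\frac12K(u,v)\le vf(v)$. This holds by monotonicity for $u\le v$ and by Equation 8 for $u>v$. Apply Lemma A.1 and $\mathbb E[gf]=\mathbb Ef'$. ∎

### A.3 A bound that uses stability

**Lemma A.3.** *Suppose $\mathbb Ef'^2\le\mathbb Ef'$. Let $J(v)=vf(v)-f(v)^2$ and $\bar J=\mathbb EJ$. For $\tau>0$ put*

$$X=\tau(J-\bar J)-\tau^2(f^2+\bar J/2).$$

*Then $\int e^{X/\vartheta}\gamma_\vartheta<1$ for all $0<\vartheta\le1$.*

*Proof.* **Step 1: a pointwise bound.** For $v>0$ put

$$\kappa=f(v)/v,\qquad\zeta=\kappa(\kappa-1)_+,\qquad Q(v)=v^2\zeta^2\,(1+\mathbf 1_{\kappa>2}).$$

We claim that

$$J(u)-J(v)\le\sqrt{K(u,v)\,\big(2f(u)^2+Q(v)\big)}. \tag{9}$$

For $u\ge v$ this follows from Equation 8. For $u<v$, let $\tilde u=f(u)/\kappa\in[u,v]$ and $\varrho=\tilde u^2/v^2$. Then $J(u)\le\kappa(1-\kappa)\tilde u^2$, so $J(u)-J(v)\le\zeta v^2(1-\varrho)$. Since $K(u,v)\ge K(\tilde u,v)$, Equation 7 gives

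$$(J(u)-J(v))_+^2\le K(u,v)\,\zeta^2v^2(1+\varrho).$$

If $\kappa\le2$, then $\zeta^2v^2\varrho\le f(u)^2$. If $\kappa>2$, use $\varrho\le1$. This proves Equation 9. By the arithmetic–geometric mean inequality,

$$X(u)-\tfrac12K(u,v)\le\tau(J(v)-\bar J)+\tfrac12\tau^2(Q(v)-\bar J). \tag{10}$$

**Step 2: $\mathbb EQ(|g|)<\bar J$.** Let $m=\mathbb Ef'$ and $\omega^2=m(1-m)$. The hypothesis gives $0<\operatorname{Var}f'\le\omega^2$. Since $f$ is odd, its Hermite expansion gives $\mathbb E[f'^2-f^2]\ge\frac23\operatorname{Var}f'$. Hence

$$\bar J=(m-\mathbb Ef'^2)+\mathbb E[f'^2-f^2]\ge\tfrac23\omega^2 .$$

Put $p=\mathbb P(|g|<v)$ and $r=\sqrt{(1-p)/p}$. Both $f'$ and $\gamma_1$ decrease on $[0,v]$, so

$$\kappa\le\mathbb E\big[f'\,\big|\,|g|<v\big]\le m+\omega r,$$

where the second step is Cauchy–Schwarz. If $\kappa>1$, it follows that $\zeta\le\omega[(r^2-1)\omega+(2m-1)r]$. Using $(2\omega)^2+(2m-1)^2=1$, we obtain

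$$\zeta\le\frac\omega{2p}\quad\text{always},\qquad\zeta\le\omega r\quad\text{if }p\ge\tfrac12 .$$

In particular, $\kappa>2$ forces $p<1/8$.

The ratio $v/p$ increases in $v$, and the median of $g^2$ is below $0.46$. So $v^2\zeta^2\le0.46\,\omega^2$ when $p\le1/2$. When $p>1/2$ we have $v^2\zeta^2\le2\omega^2v^2(1-p)$. For $v=|g|$, the variable $p$ is uniform and $\mathbb E[v^2(1-p)]=\frac12-\frac1\pi$. Therefore

$$\mathbb EQ\le\Big(\tfrac58\cdot0.46+1-\tfrac2\pi\Big)\omega^2<0.66\,\omega^2<\bar J .$$

**Step 3: smaller variances.** The function $U(v)=v^2/2-X(v)$ is positive. Let $\tilde U(v)=\min_{v'\ge v}U(v')$ and $\tilde X=v^2/2-\tilde U$, so that $\tilde X\ge X$. The left side of Equation 10 equals $-U(u)+v^2/2+v^2\log(u/v)$. Since the logarithm increases in $u$, Equation 10 also holds for $\tilde X$. Lemma A.1 and Step 2 now give $\mathbb Ee^{\tilde X(|g|)}<1$.

The set $\{v>0:X>0\}$ is a half-line, because $X$ equals $\tau f^2(v/f-1-\tau)$ minus a positive constant. The same is true of $\tilde X$. Indeed, suppose $\tilde X(v)>0$ with minimizer $v'$. Then $\tilde X>0$ on $[v,v']$, and $X>0$ from $v'$ onwards.

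Write this half-line as $(v_0,\infty)$, and let $L(y)$ be the length of $\{v\ge0:\tilde U(v)<y\}$. As $\tilde U$ is nondecreasing, $L(y)-\sqrt{2y}$ is nonpositive for $y\le v_0^2/2$ and nonnegative afterwards. By the layer cake formula, $\int e^{\tilde X(|v|)/\vartheta}\gamma_\vartheta(v)\,dv-1$ is a positive multiple of

$$\int_0^\infty e^{-y/\vartheta}\big(L(y)-\sqrt{2y}\big)\,dy .$$

This is negative for $\vartheta=1$. The crossing rule with $w=e^{-y(1/\vartheta-1)}$ makes it negative for all $\vartheta\le1$. ∎

## Appendix B. Counting fixed points

For a deterministic $h$, write

$$z=\phi(h),\quad d_i=\phi'(h_i),\quad q=\|z\|^2,\quad s=\sigma^2+Vq,\quad M=I-W\operatorname{diag}(d).$$

The vector $Wz+x$ is Gaussian with covariance $sI+Vzz^\top/N$. Let $p(h)$ be its density at $h$. The regularized Kac–Rice density is

$$m_\eta(h)=p(h)\,\mathbb E\big[\det(M^\top M+\eta^2)\,\big|\,F(h)=0\big]^{1/2}.$$

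Let $\Omega=\{\|W\|_{\rm op}\le3\sqrt V,\ \|x\|\le2\sigma\}$, whose complement is exponentially unlikely. Fix $R$ such that, on $\Omega$, $\|F(h)\|\le1$ implies $\|h\|\le R-1$. In this appendix $C$ does not depend on $\eta$.

### B.1 Approximate fixed points

The next lemma extends the first moment bound to approximate solutions. Huang and Sellke (2023) made such an extension for spherical models.

**Lemma B.1.** *For all small $\eta,\delta>0$ there is $\varepsilon>0$ with the following property. Let $\mathcal B$ be a Borel set of pairs $(h,W)$, and let $\mathcal B^\delta$ be its $\delta$-enlargement in $h$. For large $N$, the probability that some $h$ has $\|F(h)\|\le\varepsilon$ and $(h,W)\in\mathcal B$ is at most*

$$e^{-N/C}+e^{C\eta N}\int_{\|h\|\le R}m_\eta(h)\,\mathbb P\big((h,W)\in\mathcal B^\delta\,\big|\,F(h)=0\big)^{1/2}dh .$$

*Proof.* We first control kinks. Let $E_r$ be the set of $t$ such that $\phi'$ oscillates by more than $\eta^2$ on $[t-r,t+r]$. The total variation of $\phi'$ is 2, so $E_r$ has length at most $4r/\eta^2$.

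Suppose $\Omega$ holds and some $h$ with $\|F(h)\|\le r$ has more than $2\eta^4N$ coordinates in $E_r$. Then every $h'$ within $\eta^2r$ of $h$ has $\|F(h')\|\le Cr$ and at least $\eta^4N$ coordinates in $E_{2r}$. These points fill a volume of at least $(\eta^2r/C)^N$. Because $x$ has a Gaussian density, the expected volume of all such points with $\|h'\|\le R$ is at most $(Cr)^N(8r/\eta^2)^{\eta^4N}$. For small $r$, Markov's inequality bounds the probability of this event by $e^{-N}$. We discard it.

Take $\nu$ small in terms of $r,\eta,\delta$, and put $\varepsilon=\eta^2\nu$. Suppose $\|F(h_0)\|\le\varepsilon$. Let $M_0=M(h_0)$, and draw

$$\xi\sim\mathcal N\big(0,\nu^2(M_0^\top M_0+\eta^2)^{-1}\big).$$

Each $\xi_i$ has variance at most $\nu^2/\eta^2$. If $h_{0,i}\notin E_r$ and $|\xi_i|\le r$, then $\phi'$ changes by at most $\eta^2$ between $h_{0,i}$ and $h_{0,i}+\xi_i$. Otherwise it changes by at most 1. Second moment bounds therefore show that, with probability at least $1/2$,

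$$\|\xi\|\le\delta,\quad\|M_0\xi\|\le C\nu,\quad\|F(h_0+\xi)-M_0\xi\|\le C\eta\nu,\quad\|\phi'(h_0+\xi)-\phi'(h_0)\|\le C\eta^2 .$$

The function $\log\det(M^\top M+\eta^2)$ is $\sqrt N/\eta$-Lipschitz in Frobenius norm, so it changes by at most $C\eta N$. Comparison with the density of $\xi$ gives

$$\int_{\|h-h_0\|\le\delta}\det(M^\top M+\eta^2)^{1/2}\,\gamma_{\nu^2}^{\otimes N}(F(h))\,dh\ge\tfrac12e^{-C\eta N}.$$

Now integrate the same integrand over $\{h:\|h\|\le R,\ (h,W)\in\mathcal B^\delta\}$, restrict to $\|W\|_{\rm op}\le3\sqrt V$, and apply Markov's inequality. Averaging over $x$ turns the Gaussian factor into

$$\gamma_{\sigma^2+\nu^2}^{\otimes N}(h-Wz)\le e^{C\nu^2N}\gamma_{\sigma^2}^{\otimes N}(h-Wz).$$

Weighting $W$ by the last density is the same as multiplying by $p(h)$ and conditioning on $F(h)=0$. Cauchy–Schwarz completes the proof. ∎

### B.2 The determinant

**Lemma B.2.** *There is a constant $y_0$ such that, uniformly over $0<\|h\|\le R$, $0\le a\le c$ and small $\eta$,*

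$$\mathbb E\big[\det(M^\top M+\eta^2)\,\big|\,F(h)=0\big]\le e^{C\eta N+o(N)}\max_{0\le y\le y_0}e^{N(a^2-y^2)/V}\prod_i\big[(1-ad_i)^2+y^2d_i^2\big].$$

*Proof.* Let $G$ have i.i.d. $\mathcal N(0,1/N)$ entries. Expansion in minors gives (see also Touboul, 2027)

$$\mathbb E_G\det(M+\sqrt\eta G)^2=\int_0^\infty e^{-r}\det(M^\top M+\eta r/N)\,dr\ge e^{-\eta N}\det(M^\top M+\eta^2).$$

We next remove the conditioning. Let $\Pi$ project onto $z^\perp$. The matrix $\Pi W\Pi$ is independent of $(Wz,x)$, and $W-\Pi W\Pi$ is linear in $Wz$ with rank at most two. Write $Wz$ as a linear image of a standard Gaussian $\xi\in\mathbb R^N$. Given $\Pi W\Pi$ and $G$, the determinant is then a polynomial $\mathsf p(\xi)$ of degree at most two.

Expansion in Hermite polynomials gives $\mathsf p(\xi)^2\le C(N+|\xi|^2)^2\,\mathbb E\mathsf p^2$. Given $F(h)=0$, the vector $\xi$ is Gaussian with covariance at most $I$ and mean of length at most $|h|/(2\sigma)$. So conditioning costs a factor of at most $CN^2$.

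The unconditioned moment obeys a duality formula of the kind found by Brézin and Hikami (2001) and Akemann et al. (2009). With $Y_0,\dots,Y_5$ i.i.d. $\mathcal N(0,V/2N)$,

$$\mathbb E\det(M+\sqrt\eta G)^2=\mathbb E\prod_j\Big[(1+\mathrm iY_0d_j)^2+d_j^2(Y_1^2+Y_2^2+Y_3^2)+\big(d_j^2+\tfrac\eta V\big)(Y_4^2+Y_5^2)\Big].$$

To derive it, write the squared determinant as the Berezin integral of $\exp\sum_{\alpha=1,2}\bar\chi_\alpha^\top(M+\sqrt\eta G)\chi_\alpha$. Averaging over $W$ and $G$ leaves the exponent

$$\sum_\alpha\bar\chi_\alpha\cdot\chi_\alpha+\frac VN\Big(\sum_i\bar\chi_{i1}\bar\chi_{i2}\Big)\Big(\sum_j\big(d_j^2+\tfrac\eta V\big)\chi_{j2}\chi_{j1}\Big)-\frac V{2N}\sum_{\alpha,\beta}T_{\alpha\beta}T_{\beta\alpha},$$

where $T_{\alpha\beta}=\sum_jd_j\bar\chi_{j\alpha}\chi_{j\beta}$. Linearize the second term with $Y_4+\mathrm iY_5$. Linearize the third with $\mathrm i$ times the $2\times2$ Hermitian matrix whose Pauli coordinates are $Y_0,\dots,Y_3$. The integral then factors over $j$ and gives the formula.

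Shift the contour by $Y_0\mapsto Y_0+\mathrm ia$ and take absolute values. This gives the upper bound

$$e^{Na^2/V}\,\mathbb E\prod_j\big[(1-ad_j)^2+Y(d_j^2+\eta/V)\big],$$

where $Y=\sum_kY_k^2$ has density $\frac12(N/V)^3Y^2e^{-NY/V}$. For a large constant $y_0$, the region $Y>y_0^2$ contributes at most $(1-c)^{2N}$ to the expectation, which is no more than the product at $Y=0$. On the remaining region, dropping $\eta$ costs $e^{C\eta N}$ because $1-ad_j\ge1-c$. ∎

### B.3 The sign of the exponent

**Lemma B.3.** *For $V<V_c$,*

$$\limsup_{\eta\to0}\limsup_{N\to\infty}\frac1N\log\int_{\|h\|\le R}m_\eta(h)\,dh\le0 .$$

*For each $\delta>0$, the inequality is strict if the integral is restricted to $\mathcal W_2(\mu_h,\mu)\ge\delta$.*

*Proof.* **Step 1: reduction to product measures.** Given $h$, put

$$L=q+s/V,\qquad\hat a=\langle h,z\rangle/L,\qquad a=\min(\hat a,c),\qquad t=\hat a-a,\qquad u=h-az .$$

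Then $a\ge0$, $z=\psi_a(u)$ and $\langle u,z\rangle-as/V=tL$. Inverting the covariance of $Wz+x$ gives

$$p(h)\le(2\pi s)^{-N/2}e^{-N(\|h\|^2-\hat a^2L)/2s}=e^{Nt^2L/2s-Na^2/2V}\prod_i\gamma_s(u_i).$$

Write $\psi=\psi_a$. Let $\Theta(u)=s/V$ if $s\ge s_*$, and $\Theta(u)=\psi(u)^2+\sigma^2/V$ if $s<s_*$. In either case the average of $\Theta(u_i)$ is $s/V$. Define

$$w=\sqrt{1+y^2\psi'^2}\;e^{-y^2\Theta/2s},\qquad X=t(u\psi-c\Theta)-t^2\Big(\psi^2+\frac{\sigma^2}{2V}\Big).$$

Since $t>0$ implies $a=c$, the average of $X(u_i)$ is $t^2L/2$. Lemma B.2 now yields

$$m_\eta(h)\le e^{C\eta N+o(N)}\max_{y\le y_0}\prod_ik_\theta(h_i),\qquad k_\theta(h)\,dh=w(u)\,e^{X(u)/s}\gamma_s(u)\,du, \tag{11}$$

where $\theta=(s,a,t,y)$.

**Step 2: $\int k_\theta<1$ unless $t=y=0$.** By Lemma 2.1 and Equation 3,

$$V\Lambda(s,a)<1\ \text{ if }s\ge s_*,\qquad VP(s,a)<\sigma^2\ \text{ if }s\le s_*. \tag{12}$$

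In the first case, $\sqrt{1+b}\le1+b/2$ gives $\int w\gamma_s\le e^{y^2(\Lambda-1/V)/2}$. In the second, Lemma A.2(i) with $f(v)=y\psi(\sqrt sv)/\sqrt s$ gives $\int w\gamma_s\le e^{y^2(P-\sigma^2/V)/2s}$. So $\int w\gamma_s\le1$, with strict inequality if $y>0$.

Now let $t>0$. We claim that $\int e^{X/s}\gamma_s<1$. In the first case, apply Lemma A.2(ii) with $f(v)=t\psi(\sqrt sv)/\sqrt s$, and use $A(s,c)\le A(s_*,c)=c/V$. In the second case, take $f(v)=c\psi(\sqrt{s_*}v)/\sqrt{s_*}$. Equation 2 gives

$$\mathbb Ef'=c^2/V,\qquad\mathbb Ef'^2=\lambda c^2/V,\qquad\bar J=c^2\sigma^2/(Vs_*).$$

The claim is then Lemma A.3 with $\tau=t/c$ and $\vartheta=s/s_*$.

In both cases $w$ is nonincreasing in $|u|$. Also $X$ has the form $t\psi^2(u/\psi-C_1)-C_2$ with $C_2>0$, so it changes sign once, from negative to positive. The crossing rule gives $\int w(e^{X/s}-1)\gamma_s<0$. Hence $\int k_\theta<\int w\gamma_s\le1$.

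**Step 3: compactness.** Treat the two cases separately, with the boundary $s=s_*$ included in both. In each, $\theta$ ranges over a compact set. For any $\theta_0$ and $\epsilon>0$, all $\theta$ near $\theta_0$ satisfy $\prod_ik_\theta(h_i)\le e^{\epsilon N}\prod_ik_{\theta_0}(h_i)$ on $\|h\|\le R$. A finite cover and Equation 11 give the first assertion.

For the second, it suffices that each $\theta_0$ has a neighborhood with an exponentially small contribution. Step 2 gives this unless $t=y=0$.

In that remaining case, the $u_i$ are i.i.d. $\mathcal N(0,s)$ under $k_{\theta_0}^{\otimes N}$. A vector with parameters near $\theta_0$ nearly satisfies $s=\sigma^2+V\|z\|^2$ and $as=V\langle u,z\rangle$. By Cramér's theorem this is exponentially unlikely unless $(s,a)$ solves Equation 2. Such a solution has $\lambda<1$ by Equations 3 and 12, so it equals $(s_*,c)$ by Lemma 2.2.

Then $k_{\theta_0}$ is the density of $\mu$. The event $\mathcal W_2(\mu_h,\mu)\ge\delta$ is exponentially unlikely under $\mu^{\otimes N}$, by Sanov's theorem together with Cramér's theorem for the second moment. ∎

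## Appendix C. The Jacobian at a fixed point

### C.1 Absence of outliers

Conditioning on $F(h)=0$ perturbs $W$ by a matrix of rank two, which could create an unstable eigenvalue. We rule this out with a conditional Sudakov–Fernique argument, as used by Celentano et al. (2023).

**Lemma C.1.** *Let $V<V_c$ and $\rho'>\rho$. For small $\delta$ and large $N$, every $h$ with $\mathcal W_2(\mu_h,\mu)\le\delta$ satisfies*

$$\mathbb P\big(n_{2\delta}(h)>\rho'\,\big|\,F(h)=0\big)\le e^{-N/C}.$$

*Proof.* By Equation 4 there are $r\in(\rho,\rho')$ and $\beta\in(0,r)$ such that $\omega=d/(r-\beta d)$ satisfies $V\mathbb E\omega<\beta$.

The norm $\|D^{1/2}WD^{1/2}\|_{\rm op}$ is monotone in $D$. So it suffices to consider matrices with entry 1 on $\lfloor2\delta N\rfloor$ indices and $\phi'((|h_i|-2\delta)_+)$ elsewhere. Fix one.

Let $\hat a$ be as in Lemma B.3, and now put $u=h-\hat az$, so that $V\langle u,z\rangle=\hat as$. As $\delta\to0$ we have $(s,\hat a)\to(s_*,c)$, and $q$ stays bounded below. Gaussian conditioning gives

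$$Wz=\hat az+\sqrt{Vq}\,\hat g+O(|\langle\xi',z\rangle|)\,z,\qquad\hat g=\frac{\sqrt{Vq}}s\,u+\frac\sigma{\sqrt s}\,\xi',$$

where $\xi'$ is standard Gaussian. The block $\Pi W\Pi$ keeps its law and is independent of $\xi'$.

Let $b=D^{1/2}e$ with $\|e\|=1$, and decompose $b=\kappa z+b_\perp$ with $b_\perp\perp z$. Since $\langle z,Wz\rangle=2\hat aq+O(|\langle\xi',z\rangle|)$, the terms in $\kappa^2$ cancel:

$$\langle b,Wb\rangle=\langle b_\perp,Wb_\perp\rangle+2\kappa\sqrt{Vq}\,\langle\hat g,b\rangle+O(|\langle\xi',z\rangle|).$$

The increments of $\pm\langle b_\perp,Wb_\perp\rangle$ have variance at most that of the increments of $2\sqrt V\|b_\perp\|\langle\xi,b_\perp\rangle$, for a fresh standard Gaussian $\xi$. We may replace $\langle\xi,b_\perp\rangle$ by $\langle\xi,b\rangle$ at an expected cost of $O(N^{-1/2})$. Also $\|b_\perp\|^2+\kappa^2q=\|b\|^2$. Given $\xi'$, the Sudakov–Fernique inequality therefore bounds the mean of $\sup_b\pm\langle b,Wb\rangle$, up to these errors, by the mean of the supremum of

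$$2\sqrt V\|b\|\big(\langle\xi,b\rangle^2+\langle\hat g,b\rangle^2\big)^{1/2}\le\beta\|b\|^2+\frac V\beta\|\Gamma\|_{\rm op}\big(r-\beta\|b\|^2\big).$$

Here $\Gamma$ is the $2\times2$ Gram matrix of $\xi,\hat g$ with weights $D_{ii}/(r-\beta D_{ii})$.

For small $\delta$, the mean of $\Gamma$ is close to $\operatorname{diag}(\mathbb E\omega,\mathbb E[\omega\hat g^2])$, where the expectations refer to the limiting law of one coordinate. Since $\omega$ is nonincreasing in $|u|$,

$$\mathbb E[\omega\hat g^2]=\frac{Vq}s\,\mathbb E\Big[\omega\frac{u^2}s\Big]+\frac{\sigma^2}s\,\mathbb E\omega\le\mathbb E\omega<\frac\beta V .$$

So the supremum is at most $r$ when $\Gamma$ is close to its mean. Bernstein's inequality and Gaussian concentration now give $\|D^{1/2}WD^{1/2}\|_{\rm op}\le\rho'$ except with probability $e^{-2N/C}$, where $C$ does not depend on small $\delta$. A union bound over the $\binom N{\lfloor2\delta N\rfloor}$ choices of $D$ completes the proof. ∎

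### C.2 Proof of Proposition 3.1

Take $\delta\le\delta_0/2$ small enough for Lemma C.1. Let $\mathcal B$ be the set where $\mathcal W_2(\mu_h,\mu)>2\delta$ or $n_\delta(h)>\rho'$.

If $\|h-h'\|\le\delta^{3/2}$, then at most $\delta N$ coordinates differ by more than $\delta$, so $\mathcal D_\delta(h)\subset\mathcal D_{2\delta}(h')$. On the $\delta^{3/2}$-enlargement of $\mathcal B$ we therefore have $\mathcal W_2(\mu_h,\mu)>\delta$ or $n_{2\delta}(h)>\rho'$.

Apply Lemma B.1. The part of the integral with $\mathcal W_2(\mu_h,\mu)>\delta$ is exponentially small by Lemma B.3. The remaining part is exponentially small by Lemmas B.3 and C.1. Both rates stay bounded away from zero as $\eta\to0$, so they dominate $e^{C\eta N}$ for small $\eta$. ∎

## Appendix D. Above the threshold

We prove Theorem 2.3(b). Assuming that its conclusion fails, we justify the cavity method (Mézard et al., 1987) and obtain a solution of Equation 2 with $\lambda\le1$.

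### D.1 Concentration

Let $\mathcal R(r)$ be the minimum of $\max(\|F(h)\|,\|F(h')\|)$ over $\|h-h'\|\ge r$. It is $C/\sqrt N$-Lipschitz in the standard Gaussians that define $(W,x)$. If $\mathbb E\mathcal R(r)\to0$ for some $r>0$, we are done. Otherwise, a diagonal argument and Gaussian concentration give a subsequence along which, with probability tending to 1,

**(U)** any two points with residual at most $N^{-1/4}$ are within $o(1)$ of each other.

Let $\hat z$ be the maximizer of the energy in Equation 6. It is almost surely unique, since the maximum is convex in $x$ and hence differentiable almost everywhere. The vector $W\hat z+x$ solves Equation 1. Let $\hat z'$ be the maximizer for a correlated Gaussian copy $x'$ of $x$.

By Gaussian isoperimetry, any two events with probability bounded below lie at bounded Euclidean distance. A bounded displacement changes residuals by $O(N^{-1/2})$. So (U) implies that $\|\hat z\|^2$, $\langle x,\hat z\rangle$ and $\|\hat z-\hat z'\|^2$ all concentrate, whatever the correlation. Passing to a further subsequence, define

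$$q=\lim\|\hat z\|^2,\qquad c=\frac V{\sigma^2}\lim\langle x,\hat z\rangle,\qquad s=\sigma^2+Vq .$$

### D.2 Removing one neuron

Write $x=(\bar x,x_N)$, and let $w$ be the last column of $W$ without its diagonal entry. Let $\mathcal M(\xi)$ be the maximal energy of the first $N-1$ neurons with input $\xi$. It is convex and Lipschitz, and its gradient is the maximizer $\bar z$.

Suppose $|\xi-\bar x|=O(1)$. Appending the preactivation $x_N+w\cdot\bar z$ to those of the smaller system gives a point with residual $O(N^{-1/2})$ in the full system. By (U), every such $\bar z$ is within $o(1)$ of the first $N-1$ coordinates of $\hat z$.

Fix $y\in\mathbb R$. Put $\xi=\bar x+yw$ and $\varrho=(1+y^2V/(N\sigma^2))^{-1/2}$. Then $\varrho\xi$ has the law of $\bar x$ and correlation $\varrho$ with it. Let

$$Y=\mathcal M(\varrho\xi)-\mathcal M(\bar x),\qquad Z=y\,w\cdot\nabla\mathcal M(\bar x).$$

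We have $\mathbb EZ^2\to y^2Vq$. The Hermite expansion of $\mathcal M$ and Gaussian integration by parts in $w$ give, respectively,

$$\mathbb EY^2\le2(1-\varrho)\sigma^2\,\mathbb E|\nabla\mathcal M(\bar x)|^2\to y^2Vq,\qquad\mathbb E[YZ]=\varrho y^2V\,\mathbb E\langle\nabla\mathcal M(\varrho\xi),\nabla\mathcal M(\bar x)\rangle\to y^2Vq .$$

Hence $Y-Z\to0$ in $L^2$. In addition,

$$\mathcal M(\xi)-\mathcal M(\varrho\xi)=\int_\varrho^1\xi\cdot\nabla\mathcal M(r\xi)\,dr\to cy^2/2 .$$

Therefore, in probability,

$$\mathcal M(\bar x+yw)-\mathcal M(\bar x)-y\,w\cdot\nabla\mathcal M(\bar x)\to cy^2/2 .$$

By convexity the convergence is uniform for bounded $y$.

It follows that $\hat z_N$ maximizes $u_Ny+cy^2/2-\Phi(y)+o(1)$ over $y$, where $u_N=x_N+w\cdot\nabla\mathcal M(\bar x)$ converges in law to $u\sim\mathcal N(0,s)$. For all but countably many $u$, the limiting problem has a unique maximizer $\psi(u)$. So $\hat z_N-\psi(u_N)\to0$ in probability.

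The function $\psi$ is odd and nondecreasing, and it satisfies $\psi(u)=\phi(u+c\psi(u))$. In particular it is non-zero. Exchangeability of the neurons gives

$$q=\mathbb E\psi(u)^2>0,\qquad c=V\,\mathbb E[u\psi(u)]/s>0. \tag{13}$$

### D.3 Stability of the limit

The mean of $\|\hat z-\hat z'\|^2$ is continuous in the correlation of $x$ and $x'$. It is 0 at correlation 1. It is $2\mathbb E\|\hat z\|^2$ at correlation 0, because $\hat z$ is odd in $x$. For any $b\in(0,2q)$ we can therefore choose correlations for which it equals $b$.

Apply Section D.2 to both inputs. Along a subsequence we obtain jointly Gaussian $u,u'$, with variance $s$ and some correlation $k$, such that

$$b=\mathbb E(\psi(u)-\psi(u'))^2,\qquad2s(1-k)=\mathbb E(u-u')^2\ge Vb .$$

Let $\beta_n$ be the orthonormal Hermite coefficients of $\psi(\sqrt s\,\cdot)$. Then $b=2\sum_n\beta_n^2(1-k^n)$, and so

$$V\sum_n\beta_n^2\,\frac{1-k^n}{1-k}\le s .$$

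Since $\beta_1>0$, letting $b\to0$ forces $k\to1$. Fatou's lemma gives $V\sum_nn\beta_n^2\le s$. Thus $\psi$ is locally absolutely continuous and $V\mathbb E\psi'(u)^2\le1$.

Finally, suppose $c\ge1$. For small $u>0$, the point $h=u+c\psi(u)$ satisfies $u\le h-\phi(h)\le Ch^2$. So $\psi(u)=\phi(h)\ge\sqrt u/C$. This contradicts $\psi(u)^2\le u\int_0^u\psi'^2=o(u)$.

Hence $c<1$ and $\psi=\psi_c$. By Equation 13, $(s,c)$ solves Equation 2 with $\lambda\le1$. Lemma 2.2 then gives $V\le V_c$, which proves Theorem 2.3(b). ∎
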